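\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ntr}{\overline{\mathrm{tr}}\,}

\title{Gradient Descent for One-Hidden-Layer Neural Networks:\\
Dimension-Free Convergence and Exact Iteration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vempala and Wilmes proved that gradient descent on the output weights of a
random one-hidden-layer network comes within $\eps$ of the loss of the best
degree-$k$ polynomial on the sphere $S^{n-1}$, using
$n^{O(k)}\mathrm{poly}(1/\eps)$ gates and samples and $n^{O(k)}\log(1/\eps)$
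iterations. We show that a predetermined sequence of step sizes reduces the
number of iterations to $e^{O(\sqrt k)}$, independent of both the dimension and
the accuracy. For sigmoid gates, fixed $k$ and large $n$, this holds already
with $O(n^k/\eps)$ gates and samples, which is the optimal sample size.

We also prove a matching lower bound. For $n^K$ gates and samples, $K\ge k$, we
determine the exact number $T^*$ of iterations required by methods that move in
the span of their gradients, including momentum and conjugate gradients. After
$T^*$ iterations the excess loss can be made to vanish, while after $T^*-1$ some
degree-$k$ polynomial has not been learned at all. For sigmoid gates,
$\log T^*=\sqrt{8K}-\sqrt{8(K-k)}+O(\log k)$.

Both bounds follow from the shape of the spectrum of the empirical Hessian. It
has one narrow cluster for each low harmonic degree, and the widths of the
clusters decide how often each step size must be repeated.
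\end{abstract}

\section{Introduction}

A neural network with one hidden layer can approximate any polynomial, and
gradient descent (GD) can find the approximation. Vempala and Wilmes~\cite{VW}
made this quantitative for inputs on the sphere $S^{n-1}$. With random hidden
weights, $n^{O(k)}\mathrm{poly}(1/\eps)$ gates and as many samples, GD on the
output layer competes with every polynomial of degree $k$ after
$n^{O(k)}\log(1/\eps)$ iterations.

The first two costs reflect the dimension $\Theta(n^k)$ of the space of
polynomials. The third has a different origin, known as spectral bias. The
curvature of the loss falls by a power of $n$ with each harmonic degree. A step
size that is stable for the low degrees therefore barely moves the high ones.
Later work has sharpened the network size and the sample size, but the training
time of plain GD has remained polynomial in $n$.

We show that this cost disappears when the step size is allowed to vary. The
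network, the initialization and the update rule stay the same, and the step
sizes are chosen before the data are seen. The number of iterations then depends
on the degree alone, and grows like $e^{\Theta(\sqrt k)}$. A lower bound shows
that this growth is real, and identifies the best possible number of iterations
exactly.

\subsection{Results}

Let $D$ be the uniform distribution on $S^{n-1}$, $n\ge3$. A labeled example is
a pair $(x,y)$ with $x\sim D$ and $\E y^2\le1$, and the target is
$g(x)=\E[y\mid x]$. The labels may be noisy and unbounded. The network computes
\[
 f(x)=\frac1{\sqrt m}\sum_{u\in W}b_u\,\phi(u\cdot x),
\]
where $W$ consists of $m$ independent points from $D$ and stays fixed. A set $X$
of $m$ independent examples is drawn once. Starting at $b=0$, GD with
\emph{schedule} $\eta_1,\eta_2,\dots$ performs the updates
\[
 b\leftarrow b-\eta_t\nabla\widehat L(b),\qquad
 \widehat L(b)=\frac1{2m}\sum_{(x,y)\in X}(f(x)-y)^2 .
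\]
The \emph{loss} is $\|f-g\|_2^2$, measured under $D$. Up to a rescaling of $b$,
the procedure of~\cite{VW} is the case of a constant schedule.

We write $g^{(j)}$ for the harmonic component of $g$ of degree $j$, and
$g^{(S)}=\sum_{j\in S}g^{(j)}$. Thus $g^{(\le k)}$ is the best approximation by
a polynomial of degree at most $k$. We write $\alpha_j$ for the $j$th
Funk--Hecke eigenvalue of $\phi$ and $\lambda_j=\alpha_j^2$. These are explicit
one-dimensional integrals (Section~\ref{sec:harm}).

\paragraph{Convergence guarantees.}
We begin with the sigmoid $\sigma(t)=1/(1+e^{-t})$ and odd targets, the setting
of~\cite[Theorem 1.1]{VW}.

\begin{theorem}\label{thm:sigmoid}
Let $\phi=\sigma$, let $k$ be odd and let $\delta>0$. There are a constant
$C=C(k,\delta)$ and an integer $T=\exp(\sqrt{8k}+O(\log k))$, depending only on
$k$, with the following property. For each $n\ge C$ there is a schedule of $T$
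steps, depending only on $n$ and $k$, such that for every odd $g$, every
$\eps\in(0,1)$ and every $m\ge Cn^k/\eps$, with probability at least $1-\delta$,
\[
 \|f-g\|_2^2\le\|g-g^{(\le k)}\|_2^2+\eps .
\]
\end{theorem}

For example, $15$ iterations suffice for $k=3$ and $41$ for $k=5$, however small
$\eps$ is. With noisy labels the sample size is optimal up to the constant $C$,
by the usual minimax bound for linear regression in dimension $\Theta(n^k)$. For
constant $\eps$ the number of gates is optimal too, by a dimension count.

The full statement covers four activations, which we call \emph{standard}, and
allows a larger network to be traded for fewer iterations. In the table,
$\Sigma$ is the set of degrees the activation can represent. The shifted sigmoid
represents all of them, so it needs no parity assumption on $g$.
\begin{center}
\begin{tabular}{lcccc}
$\phi(t)$ & $\Sigma$ & $\beta$ & $\kappa$ & $\ell$\\ \hline
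$\tanh t$ & odd integers & $2$ & $\sqrt8$ & $1$\\
$\sigma(t)$ & $0$ and odd integers & $2$ & $\sqrt8$ & $1$\\
$\sigma(t+1)$ & all integers $\ge0$ & $2$ & $4$ & $1$\\
$\max\{t,0\}$ & $1$ and even integers & $1$ & $2$ & $\log n$
\end{tabular}
\end{center}
Fix $k\in\Sigma$ with $k\ge1$ and a real number $K\ge k$, and let
$S=\Sigma\cap[0,k]$. Define
\begin{equation}\label{eq:t}
 t_k=1,\qquad
 t_j=\Big\lceil\frac{2\beta}{K-j}\sum_{i\in S,\ i>j}(i-j)\,t_i\Big\rceil
 \quad(j\in S,\ j<k).
\end{equation}
Let $T=\sum_{j\in S}t_j$. Let $T^*$ be the same sum with $t_0$ replaced by $1$
if $0\in S$.

\begin{theorem}\label{thm:main}
Let $\phi$ be standard and $\delta>0$. There is $C=C(\phi,k,K,\delta)$ such that
the following holds for all $n\ge C$, $\eps\in(0,1)$ and $m\ge C\ell n^K/\eps$.
Run GD for $T$ iterations, taking $t_j$ steps of size $1/\lambda_j$ for each
$j\in S$, in any order. Then with probability at least $1-\delta$,
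\[
 \|f-g\|_2^2\le\|g-g^{(S)}\|_2^2+\eps .
\]
If $0\in S$, the $t_0$ steps of size $1/\lambda_0$ may be replaced by one step
of size $1/\|\nabla^2\widehat L\|$. The same guarantee then holds after $T^*$
iterations.
\end{theorem}

\begin{proposition}\label{prop:growth}
We have $T^*\le T\le5T^*$. Uniformly over $K\ge k\ge3$,
\[
 \log T^*=\kappa\big(\sqrt K-\sqrt{K-k}\big)+O(\log k).
\]
\end{proposition}

Theorem~\ref{thm:main} takes $n$ large compared with $k$. The next theorem has
no such restriction and applies to every bounded activation. It corresponds
to~\cite[Theorem 1.3]{VW}, where the number of iterations is
$\mathrm{poly}(1/\alpha)\log(1/\eps)$.

\begin{theorem}\label{thm:general}
Let $|\phi|\le1$ on $[-1,1]$, let $0<\alpha\le1/2$, and let
$S_\alpha=\{j:|\alpha_j|\ge\alpha\}$ be nonempty. There is a schedule of
$T_\alpha\le\exp(3\sqrt{|S_\alpha|})$ steps, depending only on $\phi,n,\alpha$,
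such that for all $\eps,\delta\in(0,1)$ and
$m\ge CT_\alpha^4\alpha^{-12}/(\eps^2\delta)$, with probability at least
$1-\delta$,
\[
 \|f-g\|_2^2\le\|g-g^{(S_\alpha)}\|_2^2+\eps .
\]
Here $C$ is an absolute constant. If $\alpha>2^{1-n/2}$, then
$T_\alpha=\exp(O(\sqrt{\log(1/\alpha)}))$.
\end{theorem}

\begin{corollary}\label{cor:all}
Let $n\ge3$ and $k\ge1$ be arbitrary. Take sigmoid gates and odd $g$, or ReLU
gates and even $g$. Then $n^{O(k)}/(\eps^2\delta)$ gates and samples and
$e^{O(\sqrt k)}$ iterations give loss at most $\|g-g^{(\le k)}\|_2^2+\eps$ with
probability at least $1-\delta$. The implied constants are absolute.
\end{corollary}

\paragraph{Lower bounds.}
A \emph{span method} starts at $b=0$ and chooses each iterate in the span of the
gradients of $\widehat L$ at the earlier iterates. The coefficients may depend
arbitrarily on $W$, $X$ and $g$. Examples are GD with any step sizes, the heavy
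ball method, Nesterov's method and conjugate gradients.

\begin{theorem}\label{thm:lower}
Let $\phi$ be standard, fix $k$ and $K$ as above, and let
$m=m(n)\le n^{K+o(1)}$. There are polynomials $g=g_n$ with $g=g^{(S)}$ and
$\|g\|_2=1$ for which the following holds with probability $1-o(1)$ as
$n\to\infty$. On the noiseless labels $y=g(x)$, every span method has loss at
least $1-o(1)$ after any number of iterations smaller than $T^*$.
\end{theorem}

With $m=\lceil n^K\log^2n\rceil$, the best achievable loss on these targets
therefore falls from $1-o(1)$ to $o(1)$ at iteration $T^*$. For $\tanh$ and
$K=k=1,3,5,7,9$, this happens at iteration $1,5,17,48,119$, and the
predetermined schedule is exactly optimal. Whenever $K=O(k)$, the answer is
$e^{\Theta(\sqrt k)}$. It is polynomial in $k$ precisely when
$K=\Omega(k^2/\log^2k)$.

\subsection{Approach and techniques}

GD multiplies the training residual along an eigendirection with eigenvalue $z$
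by $p(z)=\prod_t(1-\eta_tz)$. The population eigenvalues are the $\lambda_j$,
and they fall by a factor of about $n^\beta$ per degree. With infinitely many
gates and samples, one step of size $1/\lambda_j$ would remove degree $j$. With
$m\approx n^K$, the eigenvalue $\lambda_j$ spreads into a cluster of relative
width $n^{-(K-j)/2}$. A step of size $1/\lambda_j$ shrinks the residual on that
cluster by this factor, while a step of size $1/\lambda_i$, $i>j$, enlarges it
by $n^{\beta(i-j)}$. Both factors are powers of $n$, so $n$ cancels when they are
balanced. The balance is~\eqref{eq:t}. It is a discrete form of the equation
$(rt)''=ct$, whose solutions grow like $e^{2\sqrt{cr}}$.

The upper bound has three parts.
\begin{enumerate}
\item We locate the clusters and their eigenspaces, with no logarithmic loss for
the smooth activations (Lemma~\ref{lem:tech}).
\item We show that the degrees in $S$ are learned in population loss, although
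the same sample is reused with very large steps.
\item We show that the higher degrees, which are partly fitted as well, add only
$O(\eps)$ to the loss. The error term here is absorbed by the progress that GD
makes on those degrees. This is why no iterations depend on $\eps$.
\end{enumerate}
For the lower bound, we prove that the eigenvalues within a cluster follow a
semicircle law. A root of $p$ can then gain no more than the width of the
cluster, and counting roots gives~\eqref{eq:t} again.

\subsection{Related work}

Andoni et al.~\cite{APVZ} analyzed GD for polynomial targets. The agnostic
guarantee and the Funk--Hecke description of GD are from~\cite{VW}. Our results
are consistent with the statistical query bounds of that paper, since each
iteration computes $m$ coordinates of a gradient.

The threshold $n^k$ for gates and samples is known for ridge regression on
random features, through the work of Ghorbani et al.~\cite{GMMM}, Mei et
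al.~\cite{MMM} and Hu et al.~\cite{HLM}. We use their splitting of the feature
matrix into a low-degree part and a tail. For training time, Ghosh, Mei and
Yu~\cite{GMY} showed that kernel gradient flow needs time about $n^k$ to learn
degree $k$. Yang~\cite{Yang} and Yang and Li~\cite{YL} obtain the sample size
$O(n^k/\eps)$ using, respectively, a specially designed activation and a
projected variant of GD. Their targets have bounded kernel norm, which limits
the squared $L^2$ norm of the degree-$k$ component to $O(n^{-k})$.

Choosing step sizes as reciprocal roots of a polynomial goes back at least to
Young~\cite{Young}, and the benefit of clustered spectra is classical for
conjugate gradients~\cite{AL}. Oymak~\cite{Oymak} and Goujaud et
al.~\cite{Goujaud} exploit two clusters by cyclical step sizes. The closest work
is that of Kelner et al.~\cite{BSLS}, and the idea of repairing each large step
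by several smaller ones appears there and in~\cite{Oymak}. For $s$ clusters of
constant relative width, Kelner et al.\ minimize the objective in
$O_s(\log^{s-1}(\mathrm{cond})\log(1/\eps))$ iterations, where $\mathrm{cond}$
is the condition number, and they prove a worst-case lower bound. For clusters
at our scales this would be $O_k(\log^{|S|-1}n\,\log(1/\eps))$. Our bounds
remove all the logarithms and control the population loss. Our lower bound is
exact and holds for the random network itself.

Lemma~\ref{lem:semi} is an analogue of a theorem of Bai and Yin~\cite{BY} for
matrices with independent entries, and uses the standard resolvent method.
Related limit laws for spherical harmonics appear in~\cite{Mis,LuYau}.

\section{Spherical Harmonics}\label{sec:harm}

The facts below can be found in~\cite{Groemer}. The spherical harmonics of
degree $j$ form a space of dimension
$N_j=\binom{n+j-2}{j}+\binom{n+j-3}{j-1}$. This is nondecreasing in $j$, and is
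$\Theta(n^j)$ for fixed $j$. These spaces are orthogonal and span $L^2(D)$. Let
$Y_j(x)\in\R^{N_j}$ list an orthonormal basis. Then
\[
 \langle Y_j(u),Y_j(x)\rangle=N_jP_j(u\cdot x),
\]
where $P_j$ is the Legendre polynomial of degree $j$ in dimension $n$, with
$|P_j|\le P_j(1)=1$ on $[-1,1]$. In particular $\|Y_j(x)\|^2=N_j$ for every $x$.

Expectations and norms of functions of $t\in[-1,1]$ refer to the law of
$t=u\cdot x$. The $P_j$ are orthogonal for this law. Put
$\alpha_j=\E[\phi(t)P_j(t)]$. The Funk--Hecke theorem says that the operator
$\J g(u)=\E_x[\phi(u\cdot x)g(x)]$ acts as $\alpha_j$ on degree $j$.
Equivalently,
\[
 \phi(u\cdot x)=\sum_j\alpha_j\langle Y_j(u),Y_j(x)\rangle,\qquad
 \|\phi\|_2^2=\sum_j\lambda_jN_j .
\]
We write $h_j=\phi-\sum_{i\le j}\alpha_iN_iP_i$ for the tail of $\phi$ beyond
degree $j$. We also use hypercontractivity~\cite{Beckner}: a polynomial $F$ of
degree at most $j$ on the sphere satisfies $\|F\|_8\le C_j\|F\|_2$, where $C_j$
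does not depend on $n$.

\subsection{Spectra for specific activation functions}

Let $\Lambda_j=n^{-2j}$ for the three smooth standard activations, and
$\Lambda_j=n^{-j-1}$ for ReLU. Thus $\Lambda_{j+1}=n^{-\beta}\Lambda_j$.

\begin{lemma}\label{lem:spec}
Let $\phi$ be standard. Then $\alpha_j=0$ for $j\notin\Sigma$. For fixed $j$ and
large $n$,
\[
 \lambda_j=\Theta(\Lambda_j)\ \text{ if } j\in\Sigma,\qquad
 \|h_j\|_8^2=O(\Lambda_{j+1}n^{j+1}),\qquad
 \sup_{i>j}\lambda_i=O(\Lambda_{j+1}).
\]
\end{lemma}

\begin{proof}
The vanishing follows from parity. For smooth $\phi$, Rodrigues' formula and
integration by parts give
\[
 \alpha_j=\frac{\E\,\phi^{(j)}(t')}{n(n+2)\cdots(n+2j-2)}
 =(\phi^{(j)}(0)+o(1))\,n^{-j},
\]
where $\phi^{(j)}$ is the $j$th derivative and $t'$ is a coordinate of a uniform
point of $S^{n+2j-1}$. The odd derivatives of $\tanh$ and $\sigma$ at $0$ are
nonzero multiples of the tangent numbers. Each derivative of $\sigma$ is a
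nonzero rational function of $e^t$ with integer coefficients, so it is nonzero
at $t=1$ because $e$ is transcendental. For ReLU we have
$\alpha_0=\Theta(n^{-1/2})$, $\alpha_1=1/(2n)$, and the classical formula
(see~\cite[Section 3.4]{Groemer} or~\cite[Appendix D]{Bach})
\begin{equation}\label{eq:relu}
 \alpha_{j+2}=-\frac{j-1}{n+j+1}\,\alpha_j\qquad(j\text{ even}).
\end{equation}
This proves the first estimate.

For any polynomial $F$ of degree at most $j$, the function $h_j$ is $\phi-F$
minus its projection onto degrees at most $j$. Hypercontractivity gives
$\|h_j\|_8=O(\|\phi-F\|_8)$. For smooth $\phi$ take the Taylor polynomial, which
gives $O(\|t^{j+1}\|_8)=O(n^{-(j+1)/2})$. For ReLU take $F=0$, which gives
$O(n^{-1/2})$. Finally, $\lambda_iN_{j+1}\le\lambda_iN_i\le\|h_j\|_2^2$ for
$i>j$.
\end{proof}

Corollary~\ref{cor:all} needs an estimate that is uniform in the degree.

\begin{lemma}\label{lem:uniform}
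Let $n\ge3$. For the sigmoid, $|\alpha_j|$ is strictly decreasing over odd $j$
and is at least $\frac12(5n)^{-j}$ there. For ReLU, $|\alpha_j|$ is strictly
decreasing over even $j$ and is at least $\alpha_0(n+3)^{-j/2}$ there.
\end{lemma}

\begin{proof}
The ReLU case follows from~\eqref{eq:relu}. For $a\ge\pi$ define
$r_j(a)=\mathrm i^{-j}\,\E[P_j(t)/(a-\mathrm it)]$. The quotient
$(P_j(t)-P_j(-\mathrm ia))/(a-\mathrm it)$ is a polynomial of degree less than
$j$, so
\[
 P_j(-\mathrm ia)\,\E\frac{P_j(t)}{a-\mathrm it}
 =\E\frac{P_j(t)^2}{a-\mathrm it}=\E\frac{aP_j(t)^2}{a^2+t^2}>0 .
\]
The roots of $P_j$ are real and symmetric about $0$, so $P_j(-\mathrm ia)$ is a
positive multiple of $(-\mathrm i)^j$. Hence $r_j>0$. For $j\ge1$ we have
$tP_j=(1-c_j)P_{j+1}+c_jP_{j-1}$ with $c_j=j/(2j+n-2)\in[1/n,1/2]$. Inserting
this in $0=\E[(a-\mathrm it)P_j/(a-\mathrm it)]$ gives
\[
 c_jr_{j-1}=ar_j+(1-c_j)r_{j+1}.
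\]
Thus $r_j$ is strictly decreasing, and then $r_j\ge r_{j-1}/(n(a+1))$. Now
$\sigma(t)-\frac12=\sum_a2t/(a^2+t^2)$, summed over $a=\pi,3\pi,5\pi,\dots$.
For odd $j$ this gives $|\alpha_j|=2\sum_ar_j(a)$. Both claims follow, since
$r_0(\pi)>1/4$.
\end{proof}

\section{Analysis of Gradient Descent}\label{sec:gd}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the
Hilbert--Schmidt norm. In statements about standard activations, $n$ is large
and implied constants depend only on $\phi,k,K,\delta$.

Let $A:\R^W\to L^2(D)$ send the weights $b$ to the function $f$. Define the
matrix $\Phi=\frac1m(\phi(u\cdot x))_{x\in X,u\in W}$, and let $\bar y$ be the
vector of labels divided by $\sqrt m$. Then
$\widehat L(b)=\frac12\|\Phi b-\bar y\|^2$.

\begin{proposition}\label{prop:poly}
After $t$ iterations of a span method, there is a polynomial $p(z)=1-zq(z)$ of
degree at most $t$ such that
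\[
 b=q(\Phi^\top\Phi)\Phi^\top\bar y,\qquad
 \bar y-\Phi b=p(\Phi\Phi^\top)\bar y .
\]
For GD, $p(z)=\prod_{i\le t}(1-\eta_iz)$.
\end{proposition}

\begin{proof}
Use induction and $\nabla\widehat L(b)=\Phi^\top\Phi b-\Phi^\top\bar y$.
\end{proof}

Now let $\phi$ be standard. Let $U_j$ and $V_j$ be the matrices with rows
$Y_j(x)/\sqrt m$ for $x\in X$ and $Y_j(u)/\sqrt m$ for $u\in W$. We form
$Y_{\le j}$, $U_{\le j}$ and $V_{\le j}$ by concatenating over the degrees
$i\le j$ \emph{that lie in $\Sigma$}, and we let $N_{\le j}$ be the resulting
dimension. The subscript $<j$ is used in the same way. Let $\Gamma_j$ be
diagonal, with entry $\alpha_i$ in the coordinates of degree $i$. Define $A_j$
and $\Psi_j$ like $A$ and $\Phi$, with $h_j$ in place of $\phi$. Then
\begin{equation}\label{eq:split}
 \Phi=U_{\le j}\Gamma_jV_{\le j}^\top+\Psi_j,\qquad
 Ab=\langle\Gamma_jV_{\le j}^\top b,\,Y_{\le j}\rangle+A_jb,
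\end{equation}
and the two functions on the right are orthogonal.

Let $Q_j$ and $Q_j'$ project onto the column spaces of $U_{\le j}$ and
$V_{\le j}$. Let $\Pi_j$ and $\Pi_j'$ project onto the top $N_{\le j}$ left and
right singular vectors of $\Phi$. For $j\in\Sigma$, \emph{cluster $j$} consists
of the eigenvalues of $\Phi\Phi^\top$ whose ranks, in decreasing order, lie in
$(N_{<j},N_{\le j}]$. Put $w_j=\sqrt{\ell n^j/m}$. The following lemma is proved
in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:tech}
Fix $j$ with $\min\Sigma\le j\le k$, and suppose $w_j$ is at most a sufficiently
small constant. With probability $1-O(1/n+1/m)$:
\begin{enumerate}
\item[(1)] $\|U_{\le j}^\top U_{\le j}-I\|+\|V_{\le j}^\top V_{\le j}-I\|=O(w_j)$;
\item[(2)] $\|A_j\|^2+\|\Psi_j\|^2=O\big(\Lambda_{j+1}(1+n^{j+1}\log n/m)\big)$;
\item[(3)] $\|A_jQ_j'\|+\|\Psi_jQ_j'\|+\|Q_j\Psi_j\|=O(w_j\sqrt{\Lambda_j})$.
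\end{enumerate}
If $j\in\Sigma$, then on the same event:
\begin{enumerate}
\item[(4)] the eigenvalues in cluster $j$ are $\lambda_j(1+O(w_j))$, those of
larger rank are at most $\|\Psi_j\|^2$, and
$\|\Psi_j\|,\|A_j\|\le\sqrt{\lambda_j}/4$;
\item[(5)] $\|\Pi_j-Q_j\|+\|\Pi_j'-Q_j'\|=O(w_j)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w=\sqrt{\ell n^K/m}$, so that $w^2\le\eps/C$ and $w_j=wn^{-(K-j)/2}$. It
suffices to bound the excess loss by $O(w^2)$. Assume the conclusions of
Lemma~\ref{lem:tech} for all $j\in S$. We drop the subscripts $k$ and $\le k$
from $\lambda,N,Y,U,V,\Gamma,\Psi,Q,Q',\Pi,\Pi'$. Note that
\begin{equation}\label{eq:sizes}
 N/m=O(w^2),\qquad \|h_k\|_2^2/m=O(\lambda w^2).
\end{equation}

\emph{Step 1: the polynomial.} Let $z$ lie in cluster $j\in S$. The factor
$|1-z/\lambda_i|$ is at most $1$ for $i<j$, is $O(w_j)$ for $i=j$, and is
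$O(n^{\beta(i-j)})$ for $i>j$. By~\eqref{eq:t},
\begin{equation}\label{eq:head}
 |p(z)|=O\Big(w^{t_j}\,n^{\beta\sum_{i>j}(i-j)t_i-t_j(K-j)/2}\Big)=O(w).
\end{equation}
The remaining eigenvalues lie in $[0,\lambda]$. There every factor of $p$ is in
$[0,1]$, so $1-z\sum_t\eta_t\le p(z)\le1-z/\lambda$. One step has size
$1/\lambda$ and the others have size $O(n^{-\beta}/\lambda)$. Hence
\begin{equation}\label{eq:tail}
 0\le p(z)\le1,\qquad 1/\lambda\le q(z)\le2/\lambda\qquad(0\le z\le\lambda).
\end{equation}
For the second schedule, the factor $1-z/\|\Phi\|^2$ lies in $[0,1]$ on the
spectrum and vanishes on cluster $0$, which is a single eigenvalue.
So~\eqref{eq:head} and~\eqref{eq:tail} still hold. We use nothing else about
$p$.

\emph{Step 2: second moments.} Write $g^{(S)}=\langle\theta,Y\rangle$. Let
$\psi(u)=\E_x[h_k(u\cdot x)g(x)]$ and $a=A_k^*g$, so that $a_u=\psi(u)/\sqrt m$.
The function $\psi$ is orthogonal to $Y$, and $\|\psi\|_\infty\le\|h_k\|_2$.
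Computing variances of averages of independent terms gives
\begin{gather*}
 \E\|\bar y\|^2\le1,\qquad
 \E\|U^\top(\bar y-U\theta)\|^2\le\frac Nm,\qquad
 \E\|\Psi^\top\bar y-a\|^2\le\frac{\|h_k\|_2^2}m,\\
 \E\|V^\top a\|^2=\frac Nm\|\psi\|_2^2,\qquad
 \E\big(\|a\|^2-\|\psi\|_2^2\big)^2\le\frac{\|h_k\|_2^2}m\|\psi\|_2^2 .
\end{gather*}
The second bound uses $\|Y(x)\|^2=N$. The third uses
$\E_uh_k(u\cdot x)^2=\|h_k\|_2^2$ for every $x$. By~\eqref{eq:sizes} and Markov's
inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:moments}
\begin{gathered}
 \|\bar y\|=O(1),\qquad\|U^\top(\bar y-U\theta)\|=O(w),\qquad
 \|\Psi^\top\bar y-a\|=O(w\sqrt\lambda),\\
 \|Q'a\|=O(w\|\psi\|_2),\qquad\|\psi\|_2\le\|a\|+O(w\sqrt\lambda).
\end{gathered}
\end{equation}
By~\eqref{eq:split}, the excess loss is
\begin{equation}\label{eq:excess}
 \|f-g\|_2^2-\|g-g^{(S)}\|_2^2
 =\|\theta-\Gamma V^\top b\|^2+\big(\|A_kb\|_2^2-2\langle b,a\rangle\big).
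\end{equation}

\emph{Step 3: the degrees in $S$.} By Step 1, $|p|\le1$ and
$\sqrt z\,|q(z)|=O(\lambda^{-1/2})$ on the spectrum. So
$\|b\|=O(\lambda^{-1/2})$, and the residual $r=\bar y-\Phi b$ has $\|r\|=O(1)$.
Also $\|\Pi r\|=O(w)$ by~\eqref{eq:head}, whence $\|Qr\|=O(w)$ by
Lemma~\ref{lem:tech}(5). Now
\[
 U^\top U(\theta-\Gamma V^\top b)
 =U^\top r-U^\top(\bar y-U\theta)+U^\top\Psi b .
\]
Each term on the right has norm $O(w)$, the last by Lemma~\ref{lem:tech}(3).
Thus the first term of~\eqref{eq:excess} is $O(w^2)$.

\emph{Step 4: the higher degrees.} Let $\Phi_2=(I-\Pi)\Phi=\Phi(I-\Pi')$, which
has norm at most $\sqrt\lambda$. Write $\approx$ for equality up to
$O(w\sqrt\lambda)$ in norm. Since $(I-Q)U=0$, parts (3)--(5) of the lemma give
\[
 \Phi_2=(I-\Pi)\Phi_2\approx(I-Q)\Phi_2=(I-Q)\Psi(I-\Pi')
 \approx(I-Q)\Psi(I-Q')\approx\Psi .
\]
Hence $v=\Phi_2^\top\bar y$ satisfies $v\approx a$. Put $\nu=\|v\|/\sqrt\lambda$.
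Split $b$ into $b_1=\Pi'b$ and $b_2=(I-\Pi')b=q(\Phi^\top\Phi)v$. The vector $v$
is in the range of $I-\Pi'$, so~\eqref{eq:tail} gives
$\langle b_2,v\rangle\ge\nu^2$ and $\|b_2\|\le2\nu/\sqrt\lambda$. Therefore
\[
 \langle b_2,a\rangle\ge\nu^2-O(w\nu).
\]
By~\eqref{eq:moments}, both $\|a\|$ and $\|\psi\|_2$ are
$O(\sqrt\lambda(\nu+w))$. So
\[
 |\langle b_1,a\rangle|\le\|b\|\big(\|Q'a\|+\|\Pi'-Q'\|\,\|a\|\big)
 =O(w\nu+w^2).
\]
Finally, parts (3)--(5) give
$\|A_kb\|_2\le\|A_k\Pi'\|\,\|b\|+\|A_k\|\,\|b_2\|\le O(w)+\nu/2$. The bracket
in~\eqref{eq:excess} is thus at most
$-\frac74\nu^2+O(w\nu+w^2)\le O(w^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Since $i-j\le K-j$ and $2\beta$ is an integer, $t_j\le2\beta\sum_{i>j}t_i$ for
$j<k$. So including one more degree multiplies the total by at most $5$. This
proves the first claim.

Let $d=1$ for the shifted sigmoid and $d=2$ otherwise, so that
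$\kappa=\sqrt{8\beta/d}$. Let $R=\lfloor(k-1)/d\rfloor$. The degrees $k-rd$ with
$0\le r\le R$ exhaust $S$, except possibly for $0$ and $1$, which affect the
total by a bounded factor. Put
\[
 F_r=\sum_{s\le r}t_{k-sd},\qquad M_r=\sum_{s<r}(r-s)t_{k-sd},\qquad
 a_r^2=\frac{2\beta d}{K-k+rd}\le\frac4r\quad(r\ge1).
\]
Then $M_r=M_{r-1}+F_{r-1}$ and $F_r=F_{r-1}+\lceil a_r^2M_r\rceil$. Let
$Z_r=F_r+a_rM_r$, so $Z_1=\Theta(1)$. For $r\ge2$ we have
$\sqrt{1-1/r}\le a_r/a_{r-1}\le1$, and the two recurrences give
\[
 (1+a_r)\sqrt{1-1/r}\;Z_{r-1}\le Z_r\le(1+a_r+a_r^2)Z_{r-1}+1 .
\]
As $\sum_ra_r^2=O(\log k)$, we get $\log Z_R=\sum_ra_r+O(\log k)$. Also
$F_R\le Z_R\le(1+2R)F_R$. Comparison with an integral gives
$\sum_ra_r=\kappa(\sqrt K-\sqrt{K-k})+O(1)$.
\end{proof}

Theorem~\ref{thm:sigmoid} is the case $\phi=\sigma$, $K=k$ of these two results.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
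Let $\alpha^2\le\mu_1<\dots<\mu_s\le1$ be the distinct values of $\lambda_j$ for
$j\in S_\alpha$, and put $x_i=\log\mu_i/\log\alpha^{-2}\in[-1,0]$. We take $s_i$
steps of size $1/\mu_i$, where
\[
 s_i=\max\{1,\lceil M_i\rceil\},\qquad M_i=\sum_{l<i}s_l(x_i-x_l).
\]
Let $F_i=\sum_{l\le i}s_l$. Then $M_i=M_{i-1}+(x_i-x_{i-1})F_{i-1}$ and
$F_i\le F_{i-1}+M_i+1$. Hence $Z_i=F_i+\sqrt s(M_i+1)$ satisfies
\[
 Z_i\le(1+1/\sqrt s)\big(F_{i-1}+\sqrt s(M_i+1)\big)
 \le(1+1/\sqrt s)\big(1+\sqrt s(x_i-x_{i-1})\big)Z_{i-1}.
\]
The gaps $x_i-x_{i-1}$ sum to at most $1$, so
$T_\alpha\le Z_s\le(1+\sqrt s)e^{2\sqrt s}\le e^{3\sqrt s}$.

Let $\rho=\alpha^4$, and let $z$ be a complex number with $|z-\mu_i|\le\rho$.
The factor $|1-z/\mu_l|$ is at most $\mu_i/\mu_l$ for $l<i$, at most $\alpha^2$
for $l=i$, and at most $1$ for $l>i$. So $|p(z)|\le\alpha^{2(s_i-M_i)}\le1$ and
$|q(z)|\le4\alpha^{-2}$. By Cauchy's estimate, $|q'|\le8\alpha^{-6}$ within
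distance $\rho/2$ of $\mu_i$. On $[0,\mu_1]$, the formula
$q(z)=\sum_t\eta_t\prod_{t'<t}(1-\eta_{t'}z)$ gives $|q|\le T_\alpha\alpha^{-2}$
and $|q'|\le T_\alpha^2\alpha^{-4}$.

Let $\Omega$ be the set of nonnegative reals within $\rho/4$ of
$[0,\mu_1]\cup\{\mu_1,\dots,\mu_s\}$. For two points of $\Omega$ at distance at
most $\rho/4$ use the bounds on $q'$, and for other pairs use the bounds on $q$.
It follows that $p$ and $q$ are bounded by $L$ and $L$-Lipschitz on $\Omega$,
for some $L=O(T_\alpha^2\alpha^{-6})$.

Each of
\[
 \|AA^*-\J^2\|_F,\qquad\|\Phi^\top\Phi-A^*A\|_F,\qquad\|\Phi^\top\bar y-A^*g\|
\]
is the error of an average of $m$ independent terms (given $W$, in the last two
cases), and has mean square at most $1/m$. With probability at least $1-\delta$,
all three are at most $\xi=\sqrt{3/(m\delta)}\le\rho/8$. The spectra of $\J^2$,
$AA^*$, $A^*A$ and $\Phi^\top\Phi$ then lie in $\Omega$.

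If $B,B'$ are compact and self-adjoint, with eigenpairs $(z_i,e_i)$ and
$(z_l',e_l')$ and spectra in $\Omega$, then
\[
 \|q(B)-q(B')\|_F^2=\sum_{i,l}(q(z_i)-q(z_l'))^2\langle e_i,e_l'\rangle^2
 \le L^2\|B-B'\|_F^2,
\]
and likewise for $p$. Since $\|A\|\le1$, the following hold up to errors of norm
$O(L\xi)$:
\[
 f=Aq(\Phi^\top\Phi)\Phi^\top\bar y\approx Aq(A^*A)A^*g
 =g-p(AA^*)g\approx g-p(\J^2)g .
\]
We have $p(\lambda_j)=0$ for $j\in S_\alpha$ and $|p(\lambda_j)|\le1$ otherwise.
So $\|f-g\|_2\le\|g-g^{(S_\alpha)}\|_2+O(L\xi)$, and the bound on $m$ gives the
stated loss.

For the last claim, each $j\in S_\alpha$ satisfies
$2^{\min\{j,n-2\}}\le N_j\le1/\lambda_j\le\alpha^{-2}$. If $\alpha>2^{1-n/2}$,
this forces $j\le2\log_2(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Round $k$ up to the parity of $g$ and take $\alpha=|\alpha_k|$. By
Lemma~\ref{lem:uniform}, $1/\alpha=n^{O(k)}$, and $S_\alpha$ lies in $[0,k]$ and
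contains every degree of that parity up to $k$. Apply
Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tech}}\label{sec:tech}

We use two concentration results.

The first is due to Tikhomirov~\cite[Corollary 2]{Tik}. Let $\xi\in\R^N$ be
centered and isotropic, with $\|\xi\|^2\le N$ and
$\E\langle\xi,e\rangle^8=O(1)$ for all unit vectors $e$. For $m\ge2N$
independent copies, $\|\frac1m\sum\xi_i\xi_i^\top-I\|=O(\sqrt{N/m})$ with
probability at least $1-1/N$.

The second is the Bernstein inequality with intrinsic
dimension~\cite[Theorem 7.3.1]{Tropp}, which also holds in Hilbert
space~\cite{Minsker}. Let $Z_i$ be independent centered operators with
$\|Z_i\|\le L$. Suppose $\|\sum\E Z_iZ_i^*\|$ and $\|\sum\E Z_i^*Z_i\|$ are at
most $v$, and $\sum\E\|Z_i\|_F^2\le n^{O(1)}v$. Then with probability at least
$1-1/n$,
\begin{equation}\label{eq:bern}
 \Big\|\sum Z_i\Big\|=O\big(\sqrt{v\log n}+L\log n\big).
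\end{equation}
In particular, let $\xi_1,\dots,\xi_m$ be independent copies of a vector with
$\|\xi\|^2\le R$, $\|\E\xi\xi^*\|\le\mu$ and $\E\|\xi\|^2\le n^{O(1)}\mu$.
Taking $L=2R/m$ and $v=R\mu/m$ gives, with the same probability,
\begin{equation}\label{eq:chern}
 \Big\|\frac1m\sum\xi_i\xi_i^*\Big\|=O(\mu+R\log n/m).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tech}]
Drop the subscripts $j$ and $\le j$ from $h,N,Y,U,V,\Gamma,\Psi,Q,Q'$.

If only degree $0$ is present, then $U^\top U=V^\top V=1$. Otherwise $N\ge n$,
and (1) follows from Tikhomirov's theorem applied to $Y$ times a random sign.
The moment condition is hypercontractivity.

Let $\tau=\Lambda_{j+1}n^{j+1}$, so that $\|h\|_8^2=O(\tau)$. From the
definition of $\ell$ we have
\begin{equation}\label{eq:tau}
 \tau\log n/m=O(\Lambda_jw_j^2),\qquad
 \tau n^j\log^2n/m^2=O(\Lambda_jw_j^4).
\end{equation}
Let $\chi_u$ be the function $x\mapsto h(u\cdot x)$. Then
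$A_jA_j^*=\frac1m\sum_u\chi_u\chi_u^*$ and $\|\chi_u\|_2^2=O(\tau)$. The
operator $\E\chi_u\chi_u^*$ has norm $\sup_{i>j}\lambda_i=O(\Lambda_{j+1})$.
So~\eqref{eq:chern} gives (2) for $A_j$.

Next, $A_jV=\frac1m\sum_u\chi_uY(u)^\top$. The summands are centered, because
$h$ has no component of degree at most $j$. They have norm
$O(\sqrt{\tau N}/m)$. The two variance sums are $\frac Nm\E\chi_u\chi_u^*$ and
$\frac1m\|h\|_2^2I$, both of norm $O(\tau/m)$. By~\eqref{eq:bern}
and~\eqref{eq:tau},
\begin{equation}\label{eq:AV}
 \|A_jV\|=O(w_j\sqrt{\Lambda_j}).
\end{equation}

Now let $\xi_x=(h(u\cdot x))_{u\in W}/\sqrt m$, so that
$\Psi^\top\Psi=\frac1m\sum_x\xi_x\xi_x^\top$. For fixed $x$, the quantity
$\|\xi_x\|^2$ is an average of $m$ independent variables with fourth moment
$O(\tau^4)$. Its fourth central moment is $O(\tau^4/m^2)$, so it exceeds
$\|h\|_2^2+\tau$ with probability $O(m^{-2})$. Replace $\xi_x$ by $0$ when this
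happens. With probability $1-O(1/m)$, this changes none of the $m$ vectors.

Given $W$, the truncated vectors are independent, have squared norm $O(\tau)$,
and have second moment matrix at most $A_j^*A_j$. Applying~\eqref{eq:chern} to
them gives (2) for $\Psi$. Applying it to their images under $V^\top$, and
using~\eqref{eq:tau} and~\eqref{eq:AV}, gives
$\|\Psi V\|=O(w_j\sqrt{\Lambda_j})$. The same bound holds for $\Psi^\top U$ by
the symmetry between $W$ and the inputs in $X$. Together with (1), this proves
(3).

Let $j\in\Sigma$. By (2) and~\eqref{eq:tau}, $\|A_j\|^2$ and $\|\Psi\|^2$ are
$O(\lambda_j(n^{-\beta}+w_j^2))$, hence at most $\lambda_j/16$. The singular
values of $\Phi$ beyond the first $N$ are at most $\|\Psi\|$,
by~\eqref{eq:split}. By (3), $\Phi$ is within $O(w_j\sqrt{\lambda_j})$ in norm
of the block diagonal matrix
\[
 \Phi_0=U\Gamma V^\top+(I-Q)\Psi(I-Q').
\]
By (1), the $N$ singular values of the first block are $1+O(w_j)$ times those of
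$\Gamma$. The smallest $N_j$ singular values of $\Gamma$ equal
$\sqrt{\lambda_j}$. So the first block supplies the top $N$ singular values of
$\Phi_0$, with a gap of at least $\sqrt{\lambda_j}/2$ to the rest, and the
corresponding projections are $Q$ and $Q'$. Weyl's inequality now gives (4).
Wedin's theorem~\cite{SS} says that singular projections move by at most a
constant times the norm of the perturbation divided by the gap, which gives (5).
\end{proof}

\section{Lower bounds for span methods}\label{sec:lower}

We first show that the clusters are as wide as Lemma~\ref{lem:tech} allows, up
to the factor $\sqrt\ell$. We then count the roots of the polynomial $p$.

\subsection{The spread of a cluster}

\begin{lemma}\label{lem:semi}
Let $j\in S$ with $1\le j<k$, let $m\ge n^k/\log n$, and put
$\omega=\sqrt{N_j/m}$. As $z$ ranges over cluster $j$, the empirical
distribution of $(z/\lambda_j-1)/(\sqrt2\,\omega)$ converges in probability to
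the semicircle law on $[-2,2]$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tech} applies, since $w_j\le n^{-1/2}\log n$. Also
$w_j^2=o(\omega)$. We simplify $\Phi$ in three steps, none of which affects the
limit.

First, write $\Phi$ in blocks with respect to $Q_j$ and $Q_j'$. The off-diagonal
blocks have norm $O(w_j\sqrt{\lambda_j})$, and the singular values of the two
diagonal blocks are separated by at least $\sqrt{\lambda_j}/2$. We use the
quadratic residual bound~\cite{Mathias,LiLi}: if the diagonal blocks of a
symmetric $2\times2$ block matrix have spectra at distance $\gamma$, deleting
the off-diagonal block $B$ moves each ordered eigenvalue by at most
$\|B\|^2/\gamma$. Apply it to
$\left(\begin{smallmatrix}0&\Phi\\\Phi^\top&0\end{smallmatrix}\right)$. It shows
that the top $N_{\le j}$ singular values of $\Phi$ are within
$O(w_j^2\sqrt{\lambda_j})=o(\omega\sqrt{\lambda_j})$ of those of
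$U_{\le j}\Gamma_jV_{\le j}^\top+Q_j\Psi_jQ_j'$.

Second,
$U_{\le j}^\top\Psi_jV_{\le j}
=m^{-2}\sum_{x,u}h_j(u\cdot x)Y_{\le j}(x)Y_{\le j}(u)^\top$.
Each term has mean zero given $x$ alone or given $u$ alone, so the terms are
uncorrelated. Hence
\[
 \E\|U_{\le j}^\top\Psi_jV_{\le j}\|_F^2=N_{\le j}^2\|h_j\|_2^2/m^2
 =O(\lambda_jN_j\omega^4).
\]
By Mirsky's inequality~\cite{SS}, the sum of the squared changes in the singular
values is at most the squared Frobenius norm of a perturbation. Deleting
$Q_j\Psi_jQ_j'$ therefore moves the singular values of the cluster by
$o(\omega\sqrt{\lambda_j})$ in root mean square, in probability.

Third, $U_{\le j}\Gamma_jV_{\le j}^\top-\alpha_jU_jV_j^\top$ has rank at most
$N_{<j}=o(N_j)$. By interlacing, deleting it changes the distribution function
by $o(1)$.

Let $B=U_j^\top U_j-I$ and $B'=V_j^\top V_j-I$. The nonzero squared singular
values of $U_jV_j^\top$ are the eigenvalues of
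$(I+B)^{1/2}(I+B')(I+B)^{1/2}=I+B+B'+O(w_j^2)$. It remains to prove the
semicircle law for $H=(B+B')/(\sqrt2\,\omega)$.

Write $N=N_j$, $M=2m$, $\gamma=\sqrt{N/M}\to0$ and $e(x)=Y_j(x)/\sqrt N$. Then
\[
 H=\sum_{i=1}^MZ_i,\qquad Z_i=\gamma\,(e_ie_i^\top-I/N),
\]
where the $e_i$ are independent copies of the unit vector $e(x)$. The Markov
brothers' inequality gives $|P_j'|\le j^2$, so
$\|e(x)-e(x')\|^2=2(1-P_j(x\cdot x'))\le j^2\|x-x'\|^2$. By the Poincar\'e
inequality on the sphere, for any fixed matrix $F$ the quadratic form
$e^\top Fe$ has variance $O(\|F\|^2/n)$. Its mean is the normalized trace
$\ntr F$.

Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let constants depend on it. Put
$\G=(H-\zeta)^{-1}$, $\G_i=(H-Z_i-\zeta)^{-1}$ and $s=\ntr\G$. Since $Z_i$ has
trace norm at most $2\gamma$, we have $|s-\ntr\G_i|=O(\gamma/N)$. The
Efron--Stein inequality gives $\operatorname{Var}s=O(M\gamma^2/N^2)=O(1/N)$. By
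the resolvent identity,
\[
 1+\zeta s=\sum_i\ntr Z_i\G
 =\sum_i\ntr\big(Z_i\G_i-Z_i\G_iZ_i\G_i+Z_i\G_iZ_i\G_iZ_i\G\big).
\]
The first terms have mean zero. The third terms total $O(M\gamma^3/N)=O(\gamma)$,
as $\|Z_i\|\le\|Z_i\|_F\le\gamma$. For the second terms, $M\gamma^2/N=1$ gives
\[
 M\,\E\,\ntr(Z_i\G_iZ_i\G_i)=\E(e_i^\top\G_ie_i)^2-\E\,\ntr(\G_i^2)/N
 =(\E s)^2+o(1).
\]
Thus $1+\zeta\E s+(\E s)^2\to0$, with $\operatorname{Im}\E s>0$. The equation
$1+\zeta s+s^2=0$ has exactly one root in the closed upper half-plane, namely the
Stieltjes transform of the semicircle law. So $s$ converges to it in
probability.
\end{proof}

\subsection{Counting roots}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the random target
\[
 g=\sum_{j\in S}\gamma_jN_j^{-1/2}\langle\xi_j,Y_j\rangle,\qquad
 \gamma_k=1,\quad\gamma_j=1/\log n\quad(j<k),
\]
where the $\xi_j$ are independent standard Gaussian vectors. In probability,
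$\|g^{(k)}\|_2\to1$ and $\|g-g^{(k)}\|_2\to0$. We prove the bound with
probability $1-o(1)$ over $g$, $W$ and $X$. Averaging then yields a fixed $g$,
which can be rescaled to norm $1$ because the set of reachable weights is a
linear space.

If $m<n^k/\log n$, the projection of $g^{(k)}$ onto the range of $A$ has
expected squared norm at most $m/N_k=o(1)$. So every choice of weights has loss
at least $1-o(1)$. If $S=\{k\}$, then $T^*=1$ and there is nothing to prove. We
may therefore assume $m\ge n^k/\log n$ and $|S|\ge2$. With probability $1-o(1)$,
the conclusions of Lemma~\ref{lem:tech} hold for all $j<k$ in its range, and
$\|\bar y\|\le\log n$.

\emph{Step 1: the labels are spread over each cluster.} Fix $T^*$ disjoint
closed intervals of positive length inside $(-2,2)$. For $j\in S$ with
$1\le j<k$, Lemma~\ref{lem:semi} turns them into $T^*$ \emph{groups} of
eigenvalues in cluster $j$. Each group has $\Omega(N_j)$ members, and different
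groups are at distance $\Omega(\lambda_j\sqrt{n^j/m})$. If $0\in S$, we let
cluster $0$ be a single group.

Let $\Pi_I$ be the eigenprojection of $\Phi\Phi^\top$ for a group $I$ in cluster
$j$. Its range is contained in that of $\Pi_j$. By parts (1) and (5) of
Lemma~\ref{lem:tech}, $\|\Pi_IU_{\le j}\|_F^2\ge(1-o(1))|I|$. Since
$\|U_{<j}\|_F^2=N_{<j}=o(N_j)$, we get $\|\Pi_IU_j\|_F^2=\Omega(N_j)$.

Condition on $W$, the inputs, and all $\xi_i$ with $i\ne j$. Then
$\Pi_I\bar y=v+B\xi_j$, with $v$ and $B$ fixed and $\|B\|_F=\Omega(1/\log n)$.
For $\theta>0$,
\[
 \Pr\big(\|v+B\xi_j\|\le\theta\big)
 \le e\,\E\,e^{-\|v+B\xi_j\|^2/\theta^2}
 \le e\det(I+2B^\top B/\theta^2)^{-1/2}\le e\theta/\|B\|_F .
\]
So with probability $1-o(1)$, every group satisfies
\begin{equation}\label{eq:mass}
 \|\Pi_I\bar y\|\ge\log^{-2}n .
\end{equation}
The rest of the argument is deterministic and uniform over all polynomials $p$
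with $p(0)=1$ and degree less than $T^*$. Let $b$ be given by
Proposition~\ref{prop:poly}. We may assume $\|Ab-g\|_2\le1$, so $\|Ab\|_2\le3$.

\emph{Step 2: small loss bounds the training residual.} Let
$\mu=\lambda_k\log^3n$. By Lemma~\ref{lem:tech}(2), $\|A_{k-1}\|$ and
$\|\Psi_{k-1}\|$ are at most $\sqrt\mu$. By~\eqref{eq:split} with $j=k-1$,
\[
 \|\Phi b\|\le2\|Ab\|_2+\sqrt\mu\,\|b\|\le6+\sqrt\mu\,\|b\| .
\]
Write $b=b'+b''$, where $b'$ is the component on which $\Phi^\top\Phi$ has
eigenvalues at most $4\mu$. Then $\sqrt\mu\,\|b''\|\le\frac12\|\Phi b\|$, and so
$\|\Phi b\|\le12+2\sqrt\mu\,\|b'\|$.

Let $R=\prod_\rho(1+4\mu/|\rho|)$, where $\rho$ runs over the complex roots of
$p$ with multiplicity. For $0\le z\le4\mu$, convexity gives
\[
 |1-p(z)|\le\prod_\rho(1+z/|\rho|)-1\le(R-1)\,z/(4\mu).
\]
Hence $\sqrt z\,|q(z)|\le(R-1)/(2\sqrt\mu)$ there, and
\begin{equation}\label{eq:resid}
 2\sqrt\mu\,\|b'\|\le(R-1)\log n,\qquad
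 \|p(\Phi\Phi^\top)\bar y\|\le\|\bar y\|+\|\Phi b\|\le2R\log n .
\end{equation}

\emph{Step 3: without a small root, degree $k$ is not learned.} Suppose
$R-1\le\log^{-2}n$. Then $\sqrt\mu\,\|b'\|=o(1)$ and $\|\Phi b\|\le13$. By
Lemma~\ref{lem:tech}(4), every eigenvalue above $4\mu$ belongs to a cluster
$j<k$, and so is $\Omega(n\lambda_k)$. Thus $\sqrt\mu\,\|b''\|=o(1)$ as well.
Therefore $\|f^{(k)}\|_2\le\|A_{k-1}b\|_2=o(1)$, and the loss is at least
$1-o(1)$, as claimed.

\emph{Step 4: a small root forces $T^*$ roots.} Suppose instead that
$R-1>\log^{-2}n$. We derive a contradiction. Some root $\rho_0$ has
$|\rho_0|=O(\mu\log^2n)$. For $j\in S$ with $j<k$, let $e_j$ count the roots in
the disc $B_j=\{\rho:|\rho-\lambda_j|\le\lambda_j/2\}$. These discs are disjoint
and do not contain $\rho_0$. Since $\deg p<T^*$, either $e_j<t_j$ for some
$j\ge1$, or $0\in S$ and $e_0=0$. Take the largest $j$ for which this happens.

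If $j\ge1$, there are more groups in cluster $j$ than roots of $p$. So some
group $I$ is at distance $\Omega(\lambda_j\sqrt{n^j/m})$ from all the roots. If
$j=0$, let $I$ be cluster $0$. For $z\in I$,
\[
 \frac{|p(z)|}R=\prod_\rho\frac{|z-\rho|}{|\rho|+4\mu}.
\]
We have $z=(1+o(1))\lambda_j$, and $\mu=o(\lambda_i)$ for all $i\in S$ with
$i<k$. The factors are bounded below as follows.
\begin{itemize}
\item The root $\rho_0$ contributes at least $n^{\beta(k-j)-o(1)}$.
\item A root in $B_i$ with $j<i<k$ contributes $\Omega(n^{\beta(i-j)})$. There
are at least $t_i$ of these.
\item A root in $B_j$ contributes $\Omega(\sqrt{n^j/m})\ge n^{-(K-j)/2-o(1)}$.
There are at most $t_j-1$ of these.
\item Any other root has $|z-\rho|\ge\lambda_j/4$, so
$|\rho|+4\mu\le|z-\rho|+2\lambda_j\le9|z-\rho|$. It contributes at least $1/9$.
\end{itemize}
Therefore $|p(z)|\ge Rn^{c-o(1)}$ on $I$, where
\[
 c=\beta\sum_{i\in S,\ i>j}(i-j)t_i-\frac{(t_j-1)(K-j)}2 .
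\]
The definition~\eqref{eq:t} of $t_j$ as a ceiling says that $c>0$.
By~\eqref{eq:mass}, $\|p(\Phi\Phi^\top)\bar y\|\ge Rn^{c-o(1)}$, which
contradicts~\eqref{eq:resid}.
\end{proof}

\section{Discussion}

For a one-hidden-layer network on the sphere, spectral bias need not cost any
power of the dimension in training time. With $n^{\Theta(k)}$ gates and samples,
the number of iterations needed to learn degree $k$ is $e^{\Theta(\sqrt k)}$.
Plain GD attains the optimum among span methods, given at most one step size
that depends on the data.

The results have limits. The lower bound does not cover preconditioned or
coordinatewise adaptive methods. We have not tracked the dependence of $C$ on
$k$ in Theorem~\ref{thm:main}, and we do not know whether the factor $\log n$
for ReLU is needed. The analysis is in exact arithmetic. A rounding error can be
amplified by up to $n^{O(kT)}$, so the working precision should grow like
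$kT\log n+\log(1/\eps)$ bits.

The schedule also relies on the high multiplicity of the eigenvalues, which
comes from rotational symmetry. It would be interesting to know for which other
input distributions a dimension-free number of iterations is possible, and
whether training the hidden layer can beat $T^*$.

\begin{thebibliography}{99}

\bibitem{APVZ} A.~Andoni, R.~Panigrahy, G.~Valiant, and L.~Zhang.
Learning polynomials with neural networks. In \emph{ICML}, 2014.

\bibitem{AL} O.~Axelsson and G.~Lindskog.
On the rate of convergence of the preconditioned conjugate gradient method.
\emph{Numer. Math.}, 48, 1986.

\bibitem{Bach} F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{JMLR}, 18, 2017.

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin.
Convergence to the semicircle law. \emph{Ann. Probab.}, 16, 1988.

\bibitem{Beckner} W.~Beckner.
Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$.
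\emph{Proc. Natl. Acad. Sci. USA}, 89, 1992.

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Linearized two-layers neural networks in high dimension.
\emph{Ann. Statist.}, 49, 2021.

\bibitem{GMY} N.~Ghosh, S.~Mei, and B.~Yu.
The three stages of learning dynamics in high-dimensional kernel methods.
arXiv:2111.07167, 2021.

\bibitem{Goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa.
Super-acceleration with cyclical step-sizes. arXiv:2106.09687, 2021.

\bibitem{Groemer} H.~Groemer.
\emph{Geometric Applications of Fourier Series and Spherical Harmonics}.
Cambridge University Press, 1996.

\bibitem{HLM} H.~Hu, Y.~M. Lu, and T.~Misiakiewicz.
Asymptotics of random feature regression beyond the linear scaling regime.
arXiv:2403.08160, 2024.

\bibitem{BSLS} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan.
Big-Step-Little-Step: Efficient gradient methods for objectives with multiple
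scales. In \emph{COLT}, 2022. arXiv:2111.03137.

\bibitem{LiLi} C.-K. Li and R.-C. Li.
A note on eigenvalues of perturbed Hermitian matrices.
\emph{Linear Algebra Appl.}, 395, 2005.

\bibitem{LuYau} Y.~M. Lu and H.-T. Yau.
An equivalence principle for the spectrum of random inner-product kernel
matrices with polynomial scalings. arXiv:2205.06308, 2022.

\bibitem{Mathias} R.~Mathias.
Quadratic residual bounds for the Hermitian eigenvalue problem.
\emph{SIAM J. Matrix Anal. Appl.}, 19, 1998.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Generalization error of random feature and kernel methods: Hypercontractivity
and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.

\bibitem{Minsker} S.~Minsker.
On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statist. Probab. Lett.}, 127, 2017.

\bibitem{Mis} T.~Misiakiewicz.
Spectrum of inner-product kernel matrices in the polynomial regime and multiple
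descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

\bibitem{Oymak} S.~Oymak.
Provable super-convergence with a large cyclical learning rate.
\emph{IEEE Signal Process. Lett.}, 28, 2021.

\bibitem{SS} G.~W. Stewart and J.-G. Sun.
\emph{Matrix Perturbation Theory}. Academic Press, 1990.

\bibitem{Tik} K.~Tikhomirov.
Sample covariance matrices of heavy-tailed distributions.
\emph{Int. Math. Res. Not.}, 2018. arXiv:1606.03557.

\bibitem{Tropp} J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem{VW} S.~Vempala and J.~Wilmes.
Gradient descent for one-hidden-layer neural networks: Polynomial convergence
and SQ lower bounds. In \emph{COLT}, 2019.

\bibitem{Yang} Y.~Yang.
Shallow neural networks learn low-degree spherical polynomials with feature
learning by learnable channel attention. arXiv:2512.20562, 2025.

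\bibitem{YL} Y.~Yang and P.~Li.
Gradient descent with projection finds over-parameterized neural networks for
learning low-degree polynomials with nearly minimax optimal rate.
arXiv:2603.21062, 2026.

\bibitem{Young} D.~Young.
On Richardson's method for solving linear systems with positive definite
matrices. \emph{J. Math. and Phys.}, 32, 1953.

\end{thebibliography}

\end{document}
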